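# A Short Proof of the Hierarchy for Learning Unions of Disjoint Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner which receives the words of several languages mixed together may be asked to find a grammar for the mixture, or a separate grammar for each of the languages in it. The second task is called *discerning* identification. Jain, Ng and Tay proved that, for every $n\ge 1$, some class of pairwise disjoint languages admits discerning identification of all unions of at most $n$ members, although no machine identifies all unions of at most $n+1$ members even in the first sense. We give a short and elementary proof of this theorem. It uses no recursion theorem and no self-describing languages, and the learner only has to count how many of $n+1$ fixed sets the data have met.

*Key words:* Inductive inference, Unions of languages, Disjoint languages

## 1 Introduction

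In Gold's model of learning in the limit [Gol67], a machine reads a listing of the elements of a language and conjectures a grammar after each step. It succeeds if its conjectures settle on one correct grammar. Wright [Wri89] and Shinohara and Arimura [SA00] studied this model when the input is a union of languages from a given class. Jain, Ng and Tay [JNT01,JNT07] added the requirement that the machine name each language in the union. Jain and Kinber [JK07] later considered learners which name the languages in groups.

The main theorem of [JNT07], Theorem 20 there, separates discerning identification of unions of $n$ languages from ordinary identification of unions of $n+1$ languages, by a class of pairwise disjoint languages. Its proof uses languages whose least elements encode their own grammars. These are built in stages against each machine, with two applications of Kleene's Recursion Theorem. The learner has to strip a finite language from its input before it can read off the encoded grammars. A second witness for $n\ge2$ [JNT07, Theorem 42] rests on covering properties of simplexes, and its languages are not disjoint.

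In this paper we prove the theorem, including disjointness, as follows. Each machine is assigned a block made of $n+1$ infinite columns. If the machine fails on some finite truncation of the block, we put that truncation into the class. If not, the machine must fail on the whole block, and we put the $n+1$ columns into the class. A learner facing at most $n$ languages can tell which choice was made, because a truncation meets every column, while a union of at most $n$ columns misses one.

Two ingredients come from earlier work. The fact that a machine cannot identify both a strictly increasing chain of finite sets and its union is due to Gold [Gol67], and we include its proof. The device of either keeping a block whole or cutting it into $n+1$ pieces, which the learner then counts, appears in [JNT07, Theorem 22(b)] for a different separation. There the block is finite and the pieces are singletons, so all finite unions remain identifiable. What we add is to make the pieces infinite and to replace the uncut block by a finite truncation. Gold's argument then does the whole diagonalization.

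## 2 Notation and Preliminaries

Our notation follows [Rog67,JNT07]. We write $N=\{0,1,2,\ldots\}$ and $N^+=N-\{0\}$, and use $\subset$ for proper inclusion. We fix a computable bijection $\langle\cdot,\cdot,\cdot\rangle$ from $N^3$ to $N$. A *language* is a recursively enumerable subset of $N$. The language with *grammar* $i$ in a fixed acceptable numbering is $W_i$, and the finite set with canonical index $i$ is $D_i$.

SEQ is the set of finite sequences over $N\cup\{\#\}$, where $\#$ marks a pause. The *content* of a finite or infinite sequence is the set of natural numbers occurring in it.

**Definition 1** [Gol67]

(a) A *text* for $L$ is an infinite sequence $T$ over $N\cup\{\#\}$ with $content(T)=L$. Its initial segment of length $m$ is written $T[m]$.

(b) A *machine* is a partial computable function $M$ from SEQ to $N$. It *converges on $T$ to $i$* if $M(T[m])$ is defined and equal to $i$ for all sufficiently large $m$.

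(c) $M$ **TxtEx**-*identifies* $L$ if, on every text for $L$, it converges to a grammar for $L$.

We fix a list $M_0,M_1,\ldots$ of all machines. The learners we construct are total, so the results also hold if machines are required to be total.

## 3 Identification of Unions of Languages

We recall the three criteria of [JNT07]. For a class $\mathcal L$ of languages, let $L_{\mathcal L}$ be the union of its members. For $k\in N^+$, let

$$\mathcal L^k=\{L_{\mathcal L'}\mid \mathcal L'\subseteq\mathcal L,\ card(\mathcal L')\le k\}.$$

We say that a number $s$ *represents* a finite class $\mathcal L'$ if $D_s$ consists of exactly one grammar for each member of $\mathcal L'$.

**Definition 2** [JNT07] Let $k\in N^+$.

(a) $\mathcal L\in\mathbf U^k\mathbf{TxtEx}$ if some machine **TxtEx**-identifies every member of $\mathcal L^k$.

(b) $\mathcal L\in\mathbf{DU}^k\mathbf{TxtEx}$ if there is a machine which, for every $\mathcal L'\subseteq\mathcal L$ with $card(\mathcal L')\le k$, converges on every text for $L_{\mathcal L'}$ to a number representing $\mathcal L'$.

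(c) $\mathcal L\in\mathbf{WDU}^k\mathbf{TxtEx}$ if there is a machine which, for every $L\in\mathcal L^k$, converges on every text for $L$ to a number representing some $\mathcal L'\subseteq\mathcal L$ with $card(\mathcal L')\le k$ and $L_{\mathcal L'}=L$.

A grammar for $\bigcup_{i\in D_s}W_i$ can be computed from $s$. Hence

$$\mathbf{DU}^k\mathbf{TxtEx}\subseteq\mathbf{WDU}^k\mathbf{TxtEx}\subseteq\mathbf U^k\mathbf{TxtEx}.\tag{1}$$

## 4 Hierarchy Results

We now prove the theorem of Jain, Ng and Tay.

**Theorem 3** *For every $n\in N^+$, there is a class of non-empty, pairwise disjoint languages in $\mathbf{DU}^n\mathbf{TxtEx}-\mathbf U^{n+1}\mathbf{TxtEx}$.*

**Proof.** For $e,k\in N$ and $0\le i\le n$, define the *columns* $C_{e,i}$, the *block* $B_e$ and its finite *truncations* $F_{e,k}$ by

$$C_{e,i}=\{\langle e,i,x\rangle\mid x\in N\},\qquad B_e=\bigcup_{i=0}^n C_{e,i},\qquad F_{e,k}=\{\langle e,i,x\rangle\mid i\le n,\ x\le k\}.$$

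Let

$$\mathcal L_e=\begin{cases}\{C_{e,0},\ldots,C_{e,n}\}, & \text{if } M_e\ \mathbf{TxtEx}\text{-identifies } F_{e,k}\text{ for every }k;\\ \{F_{e,k}\}, & \text{if } k \text{ is least such that } M_e \text{ does not } \mathbf{TxtEx}\text{-identify } F_{e,k}.\end{cases}$$

Let $\mathcal L=\bigcup_{e\in N}\mathcal L_e$. Distinct blocks are disjoint, as are distinct columns, so $\mathcal L$ consists of non-empty, pairwise disjoint languages.

*We first show that $\mathcal L\in\mathbf{DU}^n\mathbf{TxtEx}$.* Fix one grammar for each column $C_{e,i}$, computable from $e$ and $i$, and one for each finite set, computable from its canonical index. Using these grammars, define a total machine $M$ as follows.

> $M(\sigma)$: For each of the finitely many $e$ such that $S_e=content(\sigma)\cap B_e$ is non-empty:
>
> - if $S_e$ meets all $n+1$ columns of $B_e$, list the grammar for the finite set $S_e$;
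> - otherwise, list the grammar for each column which $S_e$ meets.
>
> Output the canonical index of the set of listed grammars.

Let $\mathcal L'\subseteq\mathcal L$ have at most $n$ members, and run $M$ on a text for $L_{\mathcal L'}$. Only those $e$ with $\mathcal L'\cap\mathcal L_e\ne\emptyset$ ever contribute to the output, and there are at most $n$ of them. Consider such an $e$.

If $\mathcal L_e=\{F_{e,k}\}$, then from some point on $S_e=F_{e,k}$, and this set meets all $n+1$ columns. Otherwise $\mathcal L'\cap\mathcal L_e$ consists of at most $n$ columns, and from some point on $S_e$ meets exactly these columns. In both cases, from some point on, the contribution of $e$ consists exactly of the fixed grammars for the members of $\mathcal L'\cap\mathcal L_e$. Thus $M$ converges to a number representing $\mathcal L'$.

*We next show that $\mathcal L\notin\mathbf U^{n+1}\mathbf{TxtEx}$.* Consider any machine $M_e$. If $\mathcal L_e=\{F_{e,k}\}$, then $M_e$ fails on $F_{e,k}\in\mathcal L^{n+1}$ by the choice of $k$.

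Otherwise $B_e\in\mathcal L^{n+1}$, and $M_e$ identifies each of $F_{e,0}\subset F_{e,1}\subset\cdots$. Following Gold, we build a text for $B_e$ on which $M_e$ does not converge. Let $\sigma_0$ be the empty sequence. Given $\sigma_k$ with $content(\sigma_k)\subseteq F_{e,k}$, extend it to a text for $F_{e,k}$. Since $F_{e,k}$ is finite and $M_e$ identifies it, this text has an initial segment $\sigma_{k+1}$, longer than $\sigma_k$, such that

$$content(\sigma_{k+1})=F_{e,k}=W_{M_e(\sigma_{k+1})}.$$

Then $\bigcup_k\sigma_k$ is a text for $\bigcup_kF_{e,k}=B_e$. On this text $M_e$ outputs grammars for infinitely many different languages, so it does not converge.

Hence every machine fails on some member of $\mathcal L^{n+1}$. ∎

The separations for the individual criteria follow at once.

**Corollary 4** *Let $n\in N^+$.*

*(a) $\mathbf U^{n+1}\mathbf{TxtEx}\subset\mathbf U^n\mathbf{TxtEx}$.*

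*(b) $\mathbf{DU}^{n+1}\mathbf{TxtEx}\subset\mathbf{DU}^n\mathbf{TxtEx}$.*

*(c) $\mathbf{WDU}^n\mathbf{TxtEx}-\mathbf{WDU}^{n+1}\mathbf{TxtEx}\neq\emptyset$.*

**Proof.** The inclusions in (a) and (b) are immediate from Definition 2. By (1), the class of Theorem 3 satisfies all three criteria for $n$ and none of them for $n+1$. ∎

The choice of $\mathcal L_e$ in Theorem 3 is not made effectively. This does no harm, since each language in $\mathcal L$ is recursive and the program of $M$ does not depend on the choices. The class in the original proof is also defined by a non-effective case distinction. Indeed, by [JNT07, Theorem 25], no recursively enumerable class of disjoint languages can witness the theorem when $n\ge2$.

Finally, the proof never uses the computability of the $M_e$. It therefore applies unchanged to any countable family of learners, such as those computable from a given oracle, with the same computable machine $M$ on the positive side. No class of disjoint languages can defeat all non-computable learners, since such a learner may simply name the members of the class which its data have met.
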